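\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\DeclareMathOperator*{\Prob}{\mathbf{Pr}}
\DeclareMathOperator*{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\id}{\mathds{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\mq}{\mathtt{MQStat}}

\title{One More Moment: The Multi-Copy Statistical Query\\ Complexity of State Designs}
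\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A $k$-copy quantum statistical query estimates the expectation value of a bounded observable on $k$ copies of an unknown state. Nietner showed that state $2k$-designs are hard to learn from such queries, $2k$ being the number of moments that enter the variance of a query. We ask how many moments are really needed, and how much hardness each further moment buys.

Our first result is that $k+1$ moments suffice. Over any $(k+1)$-design in dimension $N$, every $k$-copy query has variance at most $k/(N+1)$. In contrast, for fixed $k$ there are exact $k$-designs that can be learned from $O(\log N)$ queries.

Our second result is that, for fixed $t>k$, the easiest $t$-design requires $N^{\min\{t-k,\lfloor t/2\rfloor\}}$ queries, up to a logarithmic factor. This holds for all $t$ and $k$ except possibly when $k\ge3$ and $t$ is even with $2k\le t\le4k+2$, where our two bounds differ by a factor of $N$. The usual moment method gives the exponent $\lfloor t/2k\rfloor$. Our lower bounds follow from new tail bounds for polynomials over exact and approximate designs. The upper bounds are attained by one exact $t$-design for all $k$ at once.
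\end{abstract}

\section{Introduction}\label{sec:intro}

State designs are the standard source of hard instances for learning from quantum statistical queries (QSQs) \cite{AGY20}. A $t$-design is an ensemble of pure states whose first $t$ moments agree with those of the Haar measure. Over a $2$-design, the expectation value of any bounded observable is nearly constant. A query therefore almost never says anything about the state, and learning takes exponentially many queries in the number of qubits \cite{AHS23,Nie23}.

Nietner \cite{Nie23} introduced the more powerful oracle $\mq^k_\tau$, whose queries are observables $O$ on $k$ copies of the state. It returns
\[
 f_O(\psi)=\bra{\psi}^{\otimes k}O\ket{\psi}^{\otimes k}
\]
up to an error $\tau$. He proved that $2k$-designs are hard for this oracle. The order $2k$ looks unavoidable, since $f_O^2$ involves $2k$ copies and a design of lower order does not determine its mean. Yet he also found that stabilizer states, which form only a $3$-design, are hard for two-copy queries. That proof uses the explicit fourth moment of the Clifford group.

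In this work we show that the Clifford group plays no special role there. A design controls the fluctuations of polynomials of almost twice the expected degree. This leads us to the following question.
\begin{quote}
\emph{How many $k$-copy queries does it take to learn the easiest $t$-design?}
\end{quote}

\subsection{Overview of Results}

Let $Q(N,t,k)$ be the least number of queries to $\mq^k_\tau$ with which \emph{some} exact $t$-design in $\mathbb C^N$ can be learned to trace distance $\epsilon$ with probability $2/3$. For $t>k\ge1$ put
\begin{equation}
 e(t,k)=\min\{t-k,\ \lfloor t/2\rfloor\}.
\end{equation}
Call $(t,k)$ \emph{exceptional} if $k\ge3$, $t$ is even and $2k\le t\le4k+2$. Put $e^-=e-1$ for exceptional pairs and $e^-=e$ for all others.

\begin{maintheorem}
Fix $t\ge2$, $\epsilon\in(0,1)$ and a sufficiently small tolerance $0<\tau\le\tau_0(t,\epsilon)$. As $N\to\infty$, we have $Q(N,t,k)=O(\log N)$ for $k\ge t$, and
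\[
 \Omega\big(N^{e^-(t,k)}\big)\le Q(N,t,k)\le O\big(N^{e(t,k)}\log N\big)\qquad\text{for }1\le k<t.
\]
The logarithm can be omitted if $t\ge2k$.
\end{maintheorem}

The theorem combines Corollary~\ref{cor:hard} and Theorem~\ref{thm:easy}. Hardness sets in at $t=k+1$. Each further moment multiplies it by $N$ as long as $t<2k$, and eventually two moments are needed for each factor of $N$. Table~\ref{tab:results} compares this with earlier bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Order of the design & Earlier lower bound & Our lower bound & Our upper bound\\
\hline\hline
$t\le k$ & -- & -- & $\log N$\\
$k<t<2k$ & none & $N^{t-k}$ & $N^{t-k}\log N$\\
$t\ge2k$, not exceptional & $N^{\lfloor t/2k\rfloor}$ & $N^{\lfloor t/2\rfloor}$ & $N^{\lfloor t/2\rfloor}$\\
exceptional & $N^{\lfloor t/2k\rfloor}$ & $N^{t/2-1}$ & $N^{t/2}$\\
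\hline
\end{tabular}
\caption{Bounds on $Q(N,t,k)$ up to constants. The earlier bounds follow from \cite{Nie23} and the moment method of \cite{Low09}.}
\label{tab:results}
\end{table}

At the threshold $t=k+1$ our bound is also uniform in $k$. Every $(k+1)$-design requires $\Omega(\tau^2N/k)$ queries. The bound in \cite[Section~7.4]{Nie23} is $\Omega(\tau^2N/k^2)$ and assumes a $2k$-design.

\paragraph{Related Work:}
The closest work is \cite{Nie23}, from which we take the oracle and the reduction from learning to concentration. That reduction adapts Feldman's \cite{Fel17}. The case $k=1$, $t=2$ was obtained independently by Arunachalam, Havl\'i\v{c}ek and Schatzki \cite{AHS23}. Tail bounds over designs go back to Low \cite{Low09}, see also \cite{BCH+21}. They compare the $2m$-th moment of a polynomial of degree $k$ with its Haar value, which requires $2mk\le t$. For $k=1$ this already gives the right exponent, and for $t<2k$ it gives nothing. Chen, Gong, Haferkamp and Quek \cite{CGHQ25} derive low-degree hardness from designs for single-copy measurements.

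Feldman and Ghazi \cite{FG17} separate $k$-wise from $(k+1)$-wise classical statistical queries, and hierarchies for the sample complexity of multi-copy measurements appear in \cite{CCHL21,NTGK25,YLD25}. These results concern particular tasks. Our lower bounds hold for every ensemble with the prescribed moments.

\subsection{Overview of Techniques}

\paragraph{Lower Bounds:}
The number $f_O(\psi)$ is obtained by projecting all $k$ outputs of $O\ket\psi^{\otimes k}$ onto $\psi$. If we project only $b$ of them, we obtain a vector of norm at least $|f_O(\psi)|$. Its squared norm involves $k+b$ copies instead of $2k$. When the partial traces of $O$ vanish, its Haar mean is $O(N^{-b})$.

For the variance bound we take $b=1$ and split a general observable into such traceless parts, using the adjoint of Werner's cloning map \cite{Wer98}. For the tail bound we take $b$ as large as possible. This does not handle the parts of small degree, which have too few outputs. We raise their degree by forming products that are large whenever the original part is large and whose partial traces we can control.

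\paragraph{Upper Bounds:}
We reproduce the first $t$ moments of a Gaussian vector exactly by a sum of a few polynomial phase states and a small noise vector. A search in the style of Goldreich and Levin \cite{GL89} finds the polynomials with $k$-copy queries. In addition, we secret-share the polynomials among the magnitudes of the noise, where single-copy queries can find them. Building designs from limited independence is an old idea \cite{Kup06,AE07}. The point here is to make the design learnable.

\subsection{Discussion and Future Work}

We do not know which of the two bounds is right for exceptional pairs. We also treat $t$ as a constant in the tail bound and have not optimized its dependence on the tolerance.

The threshold $k+1$ has no direct analogue for unitary designs. Let $\Phi$ be the standard maximally entangled state, $Z$ a non-identity Pauli operator and $A=U^\dagger ZU$. The two-query expectation value $\bra\Phi A\otimes A\ket\Phi=\tr[AA^T]/N$ is an almost unbiased sign when $U$ is a random Clifford unitary, although the Clifford group is a $3$-design \cite{Zhu17}. It would be interesting to know whether unitaries need $2k$ moments for every $k$.

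\part{Concentration}

\section{Set-Up}\label{sec:setup}

Let $\cH=\mathbb C^N$ and write $\ket{\psi^j}=\ket\psi^{\otimes j}$. The symbol $\norm\cdot$ denotes the Euclidean or the operator norm, and $\norm\cdot_2$ the Hilbert--Schmidt norm. Let $\Pi_j$ be the projector onto the symmetric subspace of $\cH^{\otimes j}$, of rank $D_j=\binom{N+j-1}{j}$. The Haar moments are
\begin{equation}\label{eq:haar}
 \sigma_j=\Ex_{\Haar}\ket{\psi^j}\bra{\psi^j}=\frac{\Pi_j}{D_j}
 =\frac{1}{N(N+1)\cdots(N+j-1)}\sum_{\varsigma\in S_j}\varsigma ,
\end{equation}
where $\varsigma$ permutes the tensor factors.

\begin{definition}[State Design]
A probability measure $\mu$ on the unit vectors of $\cH$ is a \emph{$\delta$-approximate $t$-design} if $\norm{\Ex_\mu\ket{\psi^t}\bra{\psi^t}-\sigma_t}_{\tr}\le\delta$. It is \emph{exact} if $\delta=0$.
\end{definition}

By taking partial traces, the same bound holds for all lower moments.

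\begin{definition}[Types and Harmonic Operators]
An operator $T:\cH^{\otimes a}\to\cH^{\otimes b}\otimes\cR$, where $\cR$ is any finite-dimensional Hilbert space, has \emph{type} $(a,b)$. We call its tensor factors $\cH$ \emph{inputs} and \emph{outputs}, or collectively \emph{legs}, and set
\[
 T[\psi]_b=(\bra{\psi^b}\otimes\id)\,T\ket{\psi^a}\in\cR .
\]
We call $T$ \emph{harmonic} if it is invariant under permutations of its inputs and under permutations of its outputs, and if contracting any output with any input gives zero. An \emph{$m$-copy function} is a function $X[\psi]_m$ with $X$ of type $(m,m)$. It is \emph{scalar} if $\cR=\mathbb C$.
\end{definition}

We may lower $b$ by absorbing outputs into $\cR$. This preserves harmonicity, and
\begin{equation}\label{eq:mono}
 \norm{T[\psi]_b}\le\norm{T[\psi]_{b'}}\qquad\text{for }b'\le b .
\end{equation}

\begin{lemma}[Squared Norms]\label{lem:square}
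Let $T$ have type $(a,b)$.
\begin{enumerate}
\item $\norm{T[\psi]_b}^2$ is a scalar $(a+b)$-copy function, given by an operator of norm at most $\norm T^2$. Hence its mean over a $\delta$-approximate $(a+b)$-design is within $\delta\norm T^2$ of its Haar mean.
\item If $T$ is harmonic, then
\begin{equation}\label{eq:harmonic}
 \Ex_\Haar\norm{T[\psi]_b}^2=\frac{a!\,b!\,\norm T_2^2}{N(N+1)\cdots(N+a+b-1)}\le\frac{a!\,b!\,\norm T^2}{N^b}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim take the operator $(T^\dagger\otimes\id)\mathbb F(T\otimes\id)$, where $\mathbb F$ swaps the $b$ outputs of $T$ with $b$ additional copies of $\cH$.

By \eqref{eq:haar}, the Haar mean is a sum over all pairings of the $a+b$ kets $\ket\psi$ with the $a+b$ bras $\bra\psi$. A pairing that joins an input of $T$ to an output of $T$ contributes zero. Each of the other $a!\,b!$ pairings joins the inputs of $T$ to the corresponding $a$ legs of $T^\dagger$, and the outputs of $T$ to the remaining $b$ legs of $T^\dagger$. By symmetry it contributes $\tr[T^\dagger T]$. Finally, $\norm T_2^2\le N^a\norm T^2$.
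\end{proof}

\section{Variance Bound from $k+1$ Moments}\label{sec:variance}

For an operator $O$ on $\cH^{\otimes k}$ write $\bar f_O=\tr[\sigma_kO]$ for the Haar mean of $f_O$.

\begin{theorem}[One More Moment Suffices]\label{thm:variance}
Let $N,k\ge1$, let $\mu$ be a $\delta$-approximate $(k+1)$-design and let $O$ be a Hermitian operator on $\cH^{\otimes k}$ with $\norm O\le1$. Then
\begin{equation}\label{eq:var-approx}
 \norm{f_O-\bar f_O}_{L^2(\mu)}\le\sqrt{\frac k{N+1}}+2\lceil\log_2(k+1)\rceil\sqrt\delta .
\end{equation}
If $\mu$ is exact, then more precisely
\begin{equation}\label{eq:var-exact}
 \Var_\mu[f_O]\le\Big(\sum_{j=1}^k\frac1{N+j}\Big)\big(\tr[\sigma_kO^2]-\tr[\sigma_kO]^2\big).
\end{equation}
\end{theorem}

\begin{proof}
Define operators $O_j$, supported on the symmetric subspace of $\cH^{\otimes j}$, by
\[
 O_k=\Pi_kO\Pi_k,\qquad O_{j-1}=\frac{D_{j-1}}{D_j}\tr_1O_j .
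\]
Since $\tr_1\sigma_j=\sigma_{j-1}$, the map $O_j\mapsto O_{j-1}$ is positive and sends $\Pi_j$ to $\Pi_{j-1}$. Thus $\norm{O_j}\le1$ for all $j$, and $O_0=\bar f_O$. Put $f_j=f_{O_j}$ and $m_j=\tr[\sigma_jO_j^2]$.

Consider $T_j=(O_j-\id\otimes O_{j-1})\Pi_j$ as an operator of type $(j,1)$. It is harmonic, because $\tr_1T_j=\tr_1O_j-O_{j-1}\tr_1\Pi_j=0$. Both $\tr[\sigma_jO_j(\id\otimes O_{j-1})]$ and $\tr[\sigma_j(\id\otimes O_{j-1}^2)]$ equal $m_{j-1}$. Hence $\norm{T_j}_2^2=D_j(m_j-m_{j-1})$, and \eqref{eq:harmonic} gives
\begin{equation}\label{eq:step}
 h_j^2:=\Ex_\Haar\norm{T_j[\psi]_1}^2=\frac{m_j-m_{j-1}}{N+j}.
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
 \Big(\sum_{j=1}^kh_j\Big)^2\le(m_k-m_0)\sum_{j=1}^k\frac1{N+j}\le\frac k{N+1}.
\end{equation}

For $0\le i<j\le k$ let
\[
 v_{ij}(\psi)=(\bra{\psi^{j-i}}\otimes\id)\,(O_j-\id\otimes O_i)\ket{\psi^j}
 =\sum_{l=i+1}^j(\bra{\psi^{l-1-i}}\otimes\id)\,T_l[\psi]_1 ,
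\]
where the sum telescopes. We have $f_j-f_i=\langle\psi^i|v_{ij}\rangle$. The first expression for $v_{ij}$ comes from an operator of type $(j,j-i)$ and norm at most $2$. The second bounds its Haar $L^2$-norm by $h_{i+1}+\dots+h_j$. Lemma~\ref{lem:square} therefore gives
\begin{equation}\label{eq:jump}
 \norm{f_j-f_i}_{L^2(\mu)}\le h_{i+1}+\dots+h_j+2\sqrt\delta\qquad\text{whenever }2j-i\le k+1 .
\end{equation}
This condition holds for consecutive terms of the sequence $j_r=\max\{0,k+1-2^r\}$, which descends from $k$ to $0$ in $\lceil\log_2(k+1)\rceil$ steps. Summing \eqref{eq:jump} along it and using \eqref{eq:sum} proves \eqref{eq:var-approx}. Since $m_k\le\tr[\sigma_kO^2]$ and $m_0=\bar f_O^{\,2}$, it also proves \eqref{eq:var-exact}.
\end{proof}

\begin{remark}
The factor in \eqref{eq:var-exact} is optimal up to $1+k/N$. If $O$ is the sum over the $k$ copies of one traceless single-copy observable, then $\Var_\mu[f_O]=\frac k{N+k}\tr[\sigma_kO^2]$ for every exact $2$-design.
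\end{remark}

\begin{remark}
By Cauchy--Schwarz, an exact $(k+1)$-design conditioned on any event of probability $p$ is still a $\sqrt{k/(Np)}$-approximate $k$-design.
\end{remark}

\section{Tail Bound from $t$ Moments}\label{sec:tail}

\begin{theorem}[Tail Bound]\label{thm:tail}
For every $t\ge2$ there are constants $C,p$ such that the following holds. If $1\le k<t$, $\mu$ is a $\delta$-approximate $t$-design and $O$ is an operator on $\cH^{\otimes k}$ with $\norm O\le1$, then for all $\tau>0$
\[
 \Prob_{\psi\sim\mu}\big[|f_O(\psi)-\bar f_O|>\tau\big]\le C\tau^{-p}\big(N^{-e^-(t,k)}+\delta\big).
\]
\end{theorem}

Throughout this section $d=e^-(t,k)$, and constants depend only on $t$. By the definition of $e^-$ we have $1\le d\le t-k$, and one of the following holds:
\begin{equation}\label{eq:cases}
 \text{(A)}\ \ 2d+1\le t,\qquad\qquad\text{(B)}\ \ 2d=t,\ \text{and either }k\le2\text{ or }d\ge2k+2 .
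\end{equation}

Call a function $F$ of $\psi$ \emph{negligible} if $\norm F\le C$ and $\Ex_\mu\norm F^p\le C(N^{-d}+\delta)$ for some constants $C,p$. The constant function $N^{-1/2}$ is negligible. So is the sum of a constant number of negligible functions, and the product of a negligible function with a bounded one. If $F$ is negligible and $\norm{F'}^c\le C\norm F$ for constants $c,C>0$, then $F'$ is negligible. By Markov's inequality it suffices to show that $f_O-\bar f_O$ is negligible.

\subsection{The Harmonic Part}

Let $F=X[\psi]_m$ with $\norm X\le1$. A \emph{matching} $\pi$ is a set of disjoint pairs, each consisting of an output and an input of $X$. For each pair, draw an independent uniformly random basis vector and put it on both legs in place of $\psi$. The \emph{contraction} $F_\pi(\psi)$ is the expected value of the result. It is an $(m-|\pi|)$-copy function, given by an operator $X_\pi$ of norm at most $1$.

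The next lemma uses the classical formula for the projection onto harmonic polynomials. We need it with control of the operator norm.

\begin{lemma}[Harmonic Part]\label{lem:part}
Let $1\le m\le t$. There are coefficients $c_\pi\in[-1,1]$ with $c_\varnothing=1$ such that
\[
 F^\natural:=\sum_\pi c_\pi F_\pi=Y[\psi]_m
\]
for a harmonic operator $Y$ with $\norm Y\le C$. If $d\le m\le t-d$, then $F^\natural$ is negligible.
\end{lemma}

\begin{proof}
Regard $F$ and the $F_\pi$ as homogeneous polynomials in $z,\bar z$ for $z\in\mathbb C^N$, and let $\Delta=\sum_x\partial_{z_x}\partial_{\bar z_x}$. Then $\Delta^rF=r!\,N^r\sum_{|\pi|=r}F_\pi$. For a polynomial $G$ of bidegree $(m-r,m-r)$, the product rule gives
\[
 \Delta(\norm z^{2r}G)=\norm z^{2r}\Delta G+r(N+2m-r-1)\norm z^{2r-2}G .
\]
Consequently $\Delta$ annihilates $\sum_\pi c_\pi\norm z^{2|\pi|}F_\pi$ if we take
\[
 c_\pi=\prod_{r=1}^{|\pi|}\frac{-N}{N+2m-r-1}\in[-1,1].
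\]
This polynomial equals $Y[z]_m$, where $Y$ is $\sum_\pi c_\pi\,\id^{\otimes|\pi|}\otimes X_\pi$ with its inputs and its outputs symmetrized. In particular $\norm Y$ is at most the number of matchings. We have $\Delta Y[z]_m=m^2(\tr_1Y)[z]_{m-1}$, and an operator with symmetric inputs and outputs is determined by its polynomial. Hence $\tr_1Y=0$ and $Y$ is harmonic.

If $d\le m\le t-d$, then \eqref{eq:mono} and Lemma~\ref{lem:square} give $\Ex_\mu\norm{F^\natural}^2\le\Ex_\mu\norm{Y[\psi]_d}^2\le C(N^{-d}+\delta)$.
\end{proof}

\subsection{Raising the Degree}\label{sec:raising}

Lemma~\ref{lem:part} says nothing about harmonic functions of fewer than $d$ copies. To treat those, fix a harmonic operator $O$ on $\cH^{\otimes\ell}$ with $\norm O\le1$ and write $f=f_O$. For $0\le s\le\ell$ define
\[
 T_s\ket\xi=N^{-s/2}\sum_{x\in[N]^s}O(\ket x\otimes\ket\xi)\otimes\ket x ,\qquad \ket\xi\in\cH^{\otimes(\ell-s)}.
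\]
For each $1\le w\le\ell$ this is a harmonic operator of type $(\ell-s,w)$ and norm at most $1$. Put
\begin{equation}\label{eq:U}
 U_{s,w}(\psi)=\norm{T_s[\psi]_w}^2=\Ex_{x\in[N]^s}\big\lVert(\bra{\psi^w}\otimes\id)\,O\,(\ket x\otimes\ket{\psi^{\ell-s}})\big\rVert^2 .
\end{equation}
By Lemma~\ref{lem:square}, $U_{s,w}$ is an $(\ell-s+w)$-copy function with values in $[0,1]$. By \eqref{eq:mono} it is non-increasing in $w$, and $U_{0,w}\ge|f|^2$. We represent a product of such functions by the tensor product of their operators, and call its total number of copies its \emph{degree}.

\begin{lemma}[Contractions of Products]\label{lem:contract}
Let $G$ be a product of functions of the form $f$ and $U_{s,w}$, and let $\pi\ne\varnothing$. Then either $|G_\pi|\le N^{-1/2}$, or $|G_\pi|\le U_{s+i,w}^{1/2}$ for some factor $U_{s,w}$ of $G$ and some $1\le i\le\ell-s$.
\end{lemma}

\begin{proof}
Put a unit vector on every leg. A factor $f$ becomes a scalar $\bra yO\ket x$. A factor $U_{s,w}$ becomes the pairing of a vector $(\bra y\otimes\id)T_s\ket x$ with a covector $\bra{x'}T_s^\dagger(\ket{y'}\otimes\id)$. Here $x,x',y,y'$ are product vectors. Call these scalars, vectors and covectors \emph{pieces}. Each has norm at most $1$, so the whole product is bounded by the norm of any one piece. Call the legs $x$ of the vectors and $x'$ of the covectors \emph{inner}, and all other legs \emph{outer}.

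If some pair of $\pi$ has both legs in one piece, then averaging over its basis vector gives $G_\pi=0$, because $O$ is harmonic. Suppose there is no such pair.

If an outer leg is matched, its basis vector occurs exactly once in the piece containing that leg. Fix all other basis vectors. By Bessel's inequality, the squared norms of this piece sum to at most $1$ over the $N$ choices. Hence $|G_\pi|\le N^{-1/2}$.

Otherwise only inner legs are matched. Every pair contains a ket, so some vector piece has $i\ge1$ matched inputs. These carry independent basis vectors, and all its other legs carry $\psi$. By \eqref{eq:U} its mean squared norm is $U_{s+i,w}$.
\end{proof}

\begin{lemma}[Small Degrees]\label{lem:small}
Let $1\le\ell\le k$ and $\ell<d$. If $U_{s,w}$ is negligible for all $s\ge2$ and all $w$, then $f$ is negligible.
\end{lemma}

\begin{proof}
Write $a_j=U_{0,j}$ and $b_j=U_{1,j}$ for $1\le j\le\ell$, and $b_0=1$. We show that $fb_w$ is negligible by downward induction on $w=\ell,\dots,0$. The case $w=0$ is the claim.

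Assume that $fb_j$ is negligible for $w<j\le\ell$. Call the following factors \emph{admissible}:
\[
 f,\qquad b_j\ \ (1\le j\le w),\qquad a_j\ \ (w<j\le\ell).
\]
Their degrees are $\ell$, $\ell+j-1$ and $\ell+j$, respectively. Thus there is an admissible factor of degree $\ell$, and one of degree $\ell+j$ for every $j\in\{0,\dots,\ell\}\setminus\{w\}$. Each admissible factor has modulus at least $|f|^2b_w$.

Suppose $G$ is a product of admissible factors whose degree lies in $[d,t-d]$. By Lemma~\ref{lem:part}, $G^\natural$ is negligible. By Lemma~\ref{lem:contract}, each $G_\pi$ with $\pi\ne\varnothing$ is negligible or is bounded by $b_j^{1/2}$ for some $j>w$. In both cases $fG_\pi$ is negligible. It follows that $fG$ is negligible. Since $|fG|\ge(|f|b_w)^{2t+1}$, so is $fb_w$.

It remains to find $G$. If $\ell=1$, take $G=f^d$. For $\ell\ge2$ we follow the cases in \eqref{eq:cases}.
\begin{itemize}
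\item \textbf{Case (A).} Both $d$ and $d+1$ lie in $[d,t-d]$. One of them has a residue $j\ne w$ modulo $\ell$. Take an admissible factor of degree $\ell+j$ times a power of $f$.
\item \textbf{Case (B), $\ell\ge3$.} Here $d\ge2\ell+2$, so $d=(r+2)\ell+j$ with $r\ge0$ and $2\le j\le\ell+1\le2\ell-2$. There are at least three ordered representations $j=j_1+j_2$ with $0\le j_1,j_2\le\ell$, and at most two of them use $w$. Choose one that does not, and multiply $f^r$ by admissible factors of degrees $\ell+j_1$ and $\ell+j_2$.
\item \textbf{Case (B), $\ell=2$.} If $d$ is even, take $G=f^{d/2}$. If $d$ is odd and $w\ne1$, take an admissible factor of degree $3$ times a power of $f$.
\end{itemize}
This leaves $\ell=2$, $w=1$ and $d$ odd. Here we use the vector-valued $d$-copy function $G=f^{(d-1)/2}\,T_1[\psi]_1$. Any pair of a matching either has both legs in one factor, or joins a leg of a factor $f$ to a different factor. The first two cases in the proof of Lemma~\ref{lem:contract} give $\norm{G_\pi}\le N^{-1/2}$ for all $\pi\ne\varnothing$. By Lemma~\ref{lem:part}, $\norm G=|f|^{(d-1)/2}b_1^{1/2}$ is negligible, and hence so is $fb_1$.
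\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We show by induction on $\ell=0,\dots,k$ that $F-\Ex_\Haar F$ is negligible, uniformly over all scalar $\ell$-copy functions $F$ given by operators of norm at most $1$. The case $\ell=0$ is trivial.

Let $\ell\ge1$ and take $F^\natural=Y[\psi]_\ell$ from Lemma~\ref{lem:part}. Its Haar mean is $\tr[Y]/D_\ell=0$, so
\[
 F-\Ex_\Haar F=F^\natural-\sum_{\pi\ne\varnothing}c_\pi\big(F_\pi-\Ex_\Haar F_\pi\big).
\]
The sum is negligible by induction. If $\ell\ge d$, then $F^\natural$ is negligible by Lemma~\ref{lem:part}, since $\ell\le k\le t-d$.

If $\ell<d$, apply the construction of Section~\ref{sec:raising} to the harmonic operator $Y/C$. For $s\ge2$, the function $U_{s,1}$ involves at most $\ell-1$ copies, and its Haar mean is $O(1/N)$ by \eqref{eq:harmonic}. By induction it is negligible, and so is $U_{s,w}\le U_{s,1}$. Lemma~\ref{lem:small} now shows that $F^\natural$ is negligible.
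\end{proof}

\part{Applications}

\section{Hardness of Learning Designs}\label{sec:hard}

\begin{definition}[Multi-Copy QSQ Learning \cite{Nie23}]
The oracle $\mq^k_\tau(\psi)$ accepts a Hermitian operator $O$ on $\cH^{\otimes k}$ with $\norm O\le1$ and returns a number within $\tau$ of $f_O(\psi)$. An algorithm \emph{$\epsilon$-learns $\mu$ with probability $\beta$} if, for every valid oracle, it outputs a state at trace distance less than $\epsilon$ from $\psi$ with probability at least $\beta$ over $\psi\sim\mu$ and its own randomness. Only queries are counted.
\end{definition}

\begin{corollary}[Every Design Is Hard]\label{cor:hard}
Let $t>k$ and $\epsilon\in(0,1)$. Suppose that a $\delta$-approximate $t$-design is $\epsilon$-learned with probability $\beta$ from $q$ queries to $\mq^k_\tau$. Put $\beta'=\beta-\frac{1/N+\delta}{1-\epsilon}$. Then, with $C,p$ as in Theorem~\ref{thm:tail},
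\[
 q\ge\frac{\beta'\,\tau^2}{\big(\sqrt{k/(N+1)}+2\lceil\log_2(k+1)\rceil\sqrt\delta\big)^2}
 \qquad\text{and}\qquad
 q\ge\frac{\beta'\,\tau^p}{C\,(N^{-e^-(t,k)}+\delta)} .
\]
\end{corollary}

\begin{proof}
We use the argument of \cite{Fel17} and \cite[Section~2]{Nie23}. Let the oracle answer $\bar f_O$ whenever this is valid, and fix the randomness of the algorithm. The run in which all answers are $\bar f_O$ makes at most $q$ fixed queries and outputs a fixed state $\rho$. The actual run differs from it with probability at most $q\sup_O\Prob_\mu[|f_O-\bar f_O|>\tau]$. The output $\rho$ is correct only if $\bra\psi\rho\ket\psi>1-\epsilon$. By Markov's inequality this has probability at most $(1/N+\delta)/(1-\epsilon)$. Theorems~\ref{thm:variance} and~\ref{thm:tail} give the two bounds.
\end{proof}

\begin{remark}
Qubit stabilizer states form an exact $3$-design \cite{KG15}. The two-copy lower bound $\Omega(\tau^2N)$ of \cite[Section~7.3]{Nie23} thus follows from this fact alone.
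\end{remark}

\section{An Easy Exact Design}\label{sec:easy}

\begin{theorem}[Learnable Designs]\label{thm:easy}
Fix $t\ge2$ and $\epsilon\in(0,1)$. There is $\tau_0>0$ and, for all large $N$, an exact $t$-design $\mu$ in $\mathbb C^N$ that can be $\epsilon$-learned with probability $1-o(1)$ in each of the following ways:
\begin{enumerate}
\item from $O(N^{t-k}\log N)$ queries to $\mq^k_{\tau_0}$, for any $1\le k\le t$;
\item from $O(N^{\lfloor t/2\rfloor})$ queries to $\mq^1_{\tau_0}$.
\end{enumerate}
\end{theorem}

In this section constants depend on $t$ and $\epsilon$. We put $\eta=\epsilon^2/4$ and $m=\lfloor t/2\rfloor$.

\subsection{Construction}

We begin with a single coordinate.

\begin{lemma}[Phases Plus Noise]\label{lem:scalar}
There are an integer $L$ and a rotation-invariant complex random variable $W$ with the following properties. The variable $|W|^2$ has a density, finite moments and mean $\eta$. If $u_1,\dots,u_L$ are uniform phases, independent of each other and of $W$, and $\alpha=\sqrt{(1-\eta)/L}$, then $Z=\alpha\sum_iu_i+W$ satisfies
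\[
 \Ex[Z^a\bar Z^b]=a!\,\delta_{ab}\qquad\text{for all }a,b\le t .
\]
\end{lemma}

\begin{proof}
By rotation invariance only $a=b$ matters. With $Y=\alpha\sum_iu_i$ and $w_j=\Ex|W|^{2j}$, the conditions read
\[
 \sum_{i=0}^a\binom ai^2\,\Ex|Y|^{2i}\;w_{a-i}=a!\qquad(1\le a\le t).
\]
They determine $w_1=\eta,w_2,\dots,w_t$ recursively as polynomials in the moments of $Y$. As $L\to\infty$, these moments tend to those of a complex Gaussian of variance $1-\eta$. Hence $w_j\to j!\,\eta^j$, which is the $j$-th moment of the density $\eta^{-1}\exp(-x/\eta)$ on $[0,\infty)$.

On $[0,1]$, add to this density the unique polynomial of degree at most $t$ with integral zero and $j$-th moment $w_j-j!\,\eta^j$ for $1\le j\le t$. This polynomial tends to zero uniformly. For large $L$ we therefore obtain a probability density, which we take as the law of $|W|^2$.
\end{proof}

\paragraph{Phase States:}
Choose a prime $P\in[N,2N]$, assume $P>t$, and let $\omega=\exp(2\pi\mathrm i/P)$. Index the coordinates by $\{0,\dots,N-1\}\subseteq\mathbb F_P$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_P$ of degree at most $t$ with zero constant term, enumerated as $\{0,\dots,P^t-1\}$. For $p\in\mathcal P$ put
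\[
 \ket{\phi_p}=N^{-1/2}\sum_x\omega^{p(x)}\ket x .
\]
By Newton's identities, for $j\le t$ we have
\begin{equation}\label{eq:newton}
 \Ex_{p\in\mathcal P}\omega^{\sum_{i\le j}(p(x_i)-p(y_i))}=
 \begin{cases}1&\text{if }(x_1,\dots,x_j)\text{ is a permutation of }(y_1,\dots,y_j),\\0&\text{otherwise.}\end{cases}
\end{equation}
Thus $N^j\Ex_p\ket{\phi_p^j}\bra{\phi_p^j}$ is a direct sum of all-ones matrices of size at most $j!$. For every unit vector $\psi$ this gives
\begin{equation}\label{eq:frame}
 \sum_{p\in\mathcal P}|\langle\phi_p|\psi\rangle|^{2j}\le j!\,P^tN^{-j}=O(N^{t-j})\qquad(j\le t).
\end{equation}

\paragraph{Signs:}
Choose $B=2L(2t+1)$ disjoint blocks of $\lfloor N/B\rfloor$ coordinates each, indexed by $(i,h,j)\in[L]\times\{0,1\}\times[2t+1]$. By the construction of Alon, Babai and Itai \cite{ABI86}, there is a list of $M=\Theta(N^m)$ sign vectors $s(\lambda)\in\{\pm1\}^{\lfloor N/B\rfloor}$, $\lambda\in\{0,\dots,M-1\}$, such that for uniform $\lambda$ the coordinates of $s(\lambda)$ are unbiased and $t$-wise independent.

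\paragraph{The Ensemble:}
We draw a vector $g\in\mathbb C^N$ as follows, using fresh randomness at each step.
\begin{enumerate}
\item For each block draw a uniform label $\lambda_{ihj}$, and let the signs $s_x$ on that block be $s(\lambda_{ihj})$. Outside the blocks draw independent uniform signs.
\item Draw each $W_x$ independently from the law of $W$, conditioned on $|W|$ being above its median if $s_x=1$ and below it if $s_x=-1$.
\item Let $y_{ih}=\sum_j\lambda_{ihj}\bmod M$. For each $i\in[L]$ draw $\xi_i\in[0,1)$ and $c_i\in\mathbb F_P$ uniformly, and set
\begin{equation}\label{eq:secret}
 p_i=\big\lfloor P^t\,(y_{i0}+My_{i1}+\xi_i)/M^2\big\rfloor\in\mathcal P .
\end{equation}
\item Set $u_{ix}=\omega^{c_i+p_i(x)}$ and $g_x=\alpha\sum_iu_{ix}+W_x$.
\end{enumerate}
Let $\mu$ be the law of $\psi=g/\norm g$ after reweighting this distribution by $\norm g^{2t}/\Ex\norm g^{2t}$. For a block $b$, let $Z_{b,\lambda}$ be the diagonal operator that equals $s(\lambda)$ on $b$ and zero elsewhere.

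\begin{lemma}[Properties of the Ensemble]\label{lem:design}
The measure $\mu$ is an exact $t$-design. There is a constant $\kappa>0$ such that, with probability $1-o(1)$ after reweighting, the following hold:
\begin{itemize}
\item[\textup{(G1)}] $|\langle\phi_{p_i}|\psi\rangle|^2\ge\alpha^2/2$ for all $i$, and $\psi$ has squared distance at most $2\eta$ from the span of the $\phi_{p_i}$.
\item[\textup{(G2)}] $\sum_x|\psi_x|^4\le3/N$, and $\bra\psi Z_{b,\lambda_b}\ket\psi\ge\kappa$ for every block $b$.
\end{itemize}
\end{lemma}

\begin{proof}
We first work before reweighting. Let $S$ be a set of at most $2t$ coordinates. For each $(i,h)$, one of the $2t+1$ blocks $(i,h,j)$ avoids $S$. Hence the $y_{ih}$ are jointly uniform and independent of $(s_x,W_x)_{x\in S}$. By \eqref{eq:secret}, so are the pairs $(p_i,c_i)$.

Expand a monomial of degree at most $t$ in $g$ and at most $t$ in $\bar g$. It involves at most $2t$ coordinates, so the mean of each term factors into a mean over the $u_{ix}$ and a mean over the $W_x$. By \eqref{eq:newton} and the uniformity of the $c_i$, the first factor is the same as for independent uniform phases. By rotation invariance, the second vanishes unless each $W_x$ occurs as often as $\bar W_x$. In that case it involves at most $t$ coordinates, on which the $W_x$ are independent copies of $W$.

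So the monomial has the same mean as if the $g_x$ were independent copies of $Z$. By Lemma~\ref{lem:scalar}, this is its mean for a standard complex Gaussian vector. Therefore $\Ex(\ket g\bra g)^{\otimes t}=t!\,\Pi_t$. It follows that $\Ex\norm g^{2t}=N(N+1)\cdots(N+t-1)$ and that $\mu$ is an exact $t$-design.

The first paragraph also shows that the tuples $(s_x,W_x,u_{1x},\dots,u_{Lx})$ are pairwise independent. By Chebyshev's inequality, with probability $1-o(1)$ the averages over $x$ of
\[
 |g_x|^2,\qquad|g_x|^4,\qquad|W_x|^2,\qquad\bar u_{ix}g_x
\]
are within $o(1)$ of $1$, $2$, $\eta$ and $\alpha$, respectively. Likewise the average of $s_x|g_x|^2$ over each block is within $o(1)$ of $\kappa_0=\Ex[s_x|W_x|^2]>0$. These estimates imply (G1) and (G2) with $\kappa=\kappa_0/(2B)$. On this event the weight $\norm g^{2t}/\Ex\norm g^{2t}$ is $1+o(1)$, so the event keeps probability $1-o(1)$ after reweighting.
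\end{proof}

\subsection{Learning Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Assume (G1) and (G2). On other inputs we stop the algorithm if it exceeds its query budget. Put $\theta=\frac12(\alpha^2/2)^t$ and $\tau_0=\min\{\alpha^2/8,\ \eta/2,\ \theta/3,\ \kappa/3\}$. Both algorithms first compute a set $\mathcal C\subseteq\mathcal P$ that contains $p_1,\dots,p_L$, and then finish in the same way.

\paragraph{Candidates from $k$-Copy Queries:}
For $R\subseteq\mathcal P$ let
\[
 G_R=\sum_{p\in R}\ket{\phi_p^k}\bra{\phi_p^k},\qquad O_R=G_R(\id+G_R)^{-1}.
\]
Then $\norm{O_R}\le1$. Since $x/(1+x)$ is operator monotone and at most $x$,
\begin{equation}\label{eq:sandwich}
 \tfrac12\max_{p\in R}|\langle\phi_p|\psi\rangle|^{2k}\le f_{O_R}(\psi)\le\sum_{p\in R}|\langle\phi_p|\psi\rangle|^{2k}.
\end{equation}
Arrange $\mathcal P$ as the leaves of a binary tree of depth $O(\log N)$ and identify each node with its set $R$ of leaves. Starting at the root, query $O_R$. The node \emph{survives} if the answer is at least $2\theta/3$, and in that case we visit its children.

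By (G1) and \eqref{eq:sandwich}, every node containing some $p_i$ survives. For every surviving node, the right-hand side of \eqref{eq:sandwich} is at least $\theta/3$. By \eqref{eq:frame}, any family of disjoint surviving nodes therefore has size $O(N^{t-k})$. This applies to each level and to the set $\mathcal C$ of surviving leaves. The search makes $O(N^{t-k}\log N)$ queries.

\paragraph{Candidates from Single-Copy Queries:}
Query $Z_{b,\lambda}$ for every block $b$ and every label $\lambda$. This takes $BM=O(N^m)$ queries. Keep the labels whose answer is at least $2\kappa/3$. By (G2) the true labels are kept, and every kept label has $\bra\psi Z_{b,\lambda}\ket\psi\ge\kappa/3$. Since $2m\le t$, the $t$-wise independence of the signs and Khintchine's inequality give
\[
 \sum_\lambda\bra\psi Z_{b,\lambda}\ket\psi^{2m}\le M\,(2m-1)!!\,\Big(\sum_x|\psi_x|^4\Big)^m=O(1).
\]
So $O(1)$ labels are kept in each block, which leaves $O(1)$ possibilities for the $y_{ih}$. By \eqref{eq:secret}, each possibility allows at most $P^t/M^2+2=O(N)$ values of each $p_i$. Let $\mathcal C$ consist of all these values. Then $|\mathcal C|=O(N)=O(N^m)$.

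\paragraph{From Candidates to the State:}
Query $\ket{\phi_p}\bra{\phi_p}$ for every $p\in\mathcal C$ and keep $p$ if the answer is at least $\alpha^2/4$. By (G1) all $p_i$ are kept. Every kept $p$ has $|\langle\phi_p|\psi\rangle|^2\ge\alpha^2/8$, so by \eqref{eq:frame} with $j=t$ only $O(1)$ are kept. The span $V$ of the corresponding states thus has constant dimension. By (G1), it contains a unit vector of fidelity at least $1-2\eta$ with $\psi$.

Take a Euclidean $(\eta/4)$-net of the unit sphere of $V$ of constant size. Query the projector onto each of its elements and output the one with the largest answer. Its fidelity with $\psi$ is at least $1-2\eta-\eta/2-2\tau_0>1-\epsilon^2$, so its trace distance from $\psi$ is less than $\epsilon$. This stage takes $|\mathcal C|+O(1)$ single-copy queries, which completes both algorithms.
\end{proof}

\begin{thebibliography}{NTGK25}
\small
\bibitem[ABI86]{ABI86} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7 (1986).
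\bibitem[AE07]{AE07} A.~Ambainis and J.~Emerson. Quantum $t$-designs: $t$-wise independence in the quantum world. \emph{CCC} 2007.
\bibitem[AGY20]{AGY20} S.~Arunachalam, A.~B.~Grilo and H.~Yuen. Quantum statistical query learning. arXiv:2002.08240.
\bibitem[AHS23]{AHS23} S.~Arunachalam, V.~Havl\'i\v{c}ek and L.~Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161.
\bibitem[BCH+21]{BCH+21} F.~G.~S.~L.~Brand\~ao, W.~Chemissany, N.~Hunter-Jones, R.~Kueng and J.~Preskill. Models of quantum complexity growth. \emph{PRX Quantum} 2 (2021). arXiv:1912.04297.
\bibitem[CCHL21]{CCHL21} S.~Chen, J.~Cotler, H.-Y.~Huang and J.~Li. A hierarchy for replica quantum advantage. arXiv:2111.05874.
\bibitem[CGHQ25]{CGHQ25} S.~Chen, W.~Gong, J.~Haferkamp and Y.~Quek. Information-computation gaps in quantum learning via low-degree likelihood. arXiv:2505.22743.
\bibitem[Fel17]{Fel17} V.~Feldman. A general characterization of the statistical query complexity. \emph{COLT} 2017.
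\bibitem[FG17]{FG17} V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries. arXiv:1703.00066.
\bibitem[GL89]{GL89} O.~Goldreich and L.~A.~Levin. A hard-core predicate for all one-way functions. \emph{STOC} 1989.
\bibitem[KG15]{KG15} R.~Kueng and D.~Gross. Qubit stabilizer states are complex projective 3-designs. arXiv:1510.02767.
\bibitem[Kup06]{Kup06} G.~Kuperberg. Numerical cubature using error-correcting codes. \emph{SIAM J. Numer. Anal.} 44 (2006).
\bibitem[Low09]{Low09} R.~A.~Low. Large deviation bounds for $k$-designs. arXiv:0903.5236.
\bibitem[Nie23]{Nie23} A.~Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716.
\bibitem[NTGK25]{NTGK25} J.~N\"oller, V.~T.~Tran, M.~Gachechiladze and R.~Kueng. An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070.
\bibitem[Wer98]{Wer98} R.~F.~Werner. Optimal cloning of pure states. \emph{Phys. Rev. A} 58 (1998).
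\bibitem[YLD25]{YLD25} Q.~Ye, Z.~Liu and D.-L.~Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000.
\bibitem[Zhu17]{Zhu17} H.~Zhu. Multiqubit Clifford groups are unitary 3-designs. \emph{Phys. Rev. A} 96 (2017).
\end{thebibliography}

\end{document}
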